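# The Memory Cost of Efficient Variance Estimation in Nonparametric Regression with and without Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based estimators of the residual variance are cheap once replicates and neighbouring observations have been brought together. We ask how cheap a variance estimator can be when the data are unsorted. The errors are i.i.d. with bounded fourth moment, and the mean is Hölder of known order $\alpha\le1$ on $[0,1]^d$. The $N$ design points are drawn independently from a nearly uniform distribution, either continuous or supported on a grid of $n$ points with $m=N/n\ge1$ replicates on average. We determine, up to powers of $\log N$, the minimax risk of estimators that make $p$ passes over the data with $S$ bits of memory, for every $p$ and every $S$ above a power of $\log N$. Up to such factors, root-$N$ estimation requires $\min(pS,N)\ge\min\{N^{d/(2\alpha)-1},\ n/m+n^{1-2\alpha/d}\}$, where the second entry is omitted for a continuous design. A multilevel difference-based estimator is asymptotically efficient once this threshold is exceeded by a power of $\log N$. We also obtain the corresponding risk for a balanced one-dimensional design recorded in successive sweeps.

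KEY WORDS: Asymptotic efficiency; Communication complexity; Difference-based estimator; Minimax rate; Repeated measurements; Streaming data.

## 1 Introduction

Suppose that we observe
$$Y_t=f(X_t)+\varepsilon_t,\qquad t=1,\dots,N,\tag{1}$$
where $f$ is an unknown function on $[0,1]^d$, the errors are i.i.d. with mean zero and variance $\sigma^2$, and design points may be repeated. Difference-based estimators of $\sigma^2$ go back to von Neumann (1941) and Rice (1984). They are recommended on two grounds: they are accurate, and they are cheap because $f$ is never fitted.

Their accuracy is well understood. Müller, Schick & Wefelmeyer (2003) and Tong & Wang (2005) constructed versions that match the oracle $N^{-1}\sum\varepsilon_t^2$ to first order. For repeated measurements, Dai, Ma, Tong & Zhu (2015) compared three estimators. The sample variance method uses variation within design points, the partitioning method uses variation between them, and the sequencing method uses both. They showed that the last attains the efficiency bound $\mathrm{Var}(\varepsilon^2)/N$ for smooth $f$.

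For rough $f$, minimax rates were found by Wang, Brown, Cai & Levine (2008) for an equally spaced design. For a random design and Hölder order $\alpha\le1$, the rate is $N^{-1/2}+N^{-4\alpha/(4\alpha+d)}$; see Robins et al. (2008), Shen et al. (2020) and Aronow & Lopatto (2026), whose models differ somewhat.

These results place no limit on computation. The estimators of Dai et al. (2015) are cheap because replicates and neighbours are adjacent in the data file. When the runs of an experiment are recorded in random order, making them adjacent is the expensive step. This raises two questions. Is efficient estimation of $\sigma^2$ really cheaper than estimation of $f$? How much does replication save?

We answer both with cost measured by memory and passes over the data. For $S$ bits and $p$ passes, put $B=\min(pS,N)$ and
$$\rho_1=(N\sqrt B)^{-\frac{2\alpha}{2\alpha+d}},\qquad \rho_2=(NB)^{-\frac{2\alpha}{4\alpha+d}},\qquad \rho_3=\frac1{\sqrt B}\Big(\frac1m+\frac{n^{-\alpha/d}}{\sqrt m}\Big).\tag{2}$$
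Here $n$ is the number of grid points and $m=N/n$. For a continuous design, $\rho_3=\infty$. Assume that $\alpha\le1$, that the design is i.i.d. and nearly uniform, that the errors have a bounded fourth moment, and that $S$ exceeds a power of $\log N$. We prove that the minimax absolute error is then
$$N^{-1/2}+\rho,\qquad \rho=\min(\rho_1,\rho_2,\rho_3),$$
up to powers of $\log N$ in the second term. With such factors ignored, this has three consequences.

1. If $\alpha\ge d/2$, one pass and polylogarithmic memory suffice for full efficiency.
2. If the design is continuous and $d/4<\alpha<d/2$, the necessary and sufficient budget is $pS=N^{d/(2\alpha)-1}$. Storing a rate-optimal estimate of $f$ takes order $N^{d/(2\alpha+d)}$ bits, by the metric entropy of the class (compare Zhu & Lafferty 2018). In one pass, the variance is therefore polynomially cheaper than the mean exactly when $\alpha/d>(\sqrt5-1)/4$.
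3. Replication offers the alternative budget $n/m+n^{1-2\alpha/d}$. It falls as $m$ grows, but stops falling at $m=n^{2\alpha/d}$.

The closest earlier work on memory concerns discrete distributions. Crouch et al. (2016) studied collision probabilities. For testing uniformity on $k$ symbols at distance $\epsilon$, Diakonikolas et al. (2019) achieved a product of sample size and memory of about $k/\epsilon^4$. They proved a matching one-pass bound in part of the range $N<k$, and a weaker bound in general. Canonne & Yang (2024) gave further algorithms. Dinur (2020) proved multi-pass bounds for detecting repeated symbols. Szabó, Vuursteen & van Zanten (2023) treated nonparametric testing under one-way communication constraints. We know of no earlier determination of the trade-off between memory and risk in model (1). The ideas we borrow are credited where they are used.

Section 2 gives the estimators and their properties, and Section 3 gives the matching lower bound. Section 4 treats the balanced design of Dai et al. (2015) recorded in sweeps. Section 5 concludes. The proofs are in the Appendices.

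## 2 Main Results

Fix $d\ge1$, $0<\alpha\le1$, $L>0$, $\kappa>3$ and $\Lambda\ge1$. We assume that
$$|f|\le L,\qquad |f(x)-f(x')|\le L\|x-x'\|^\alpha,\qquad E\varepsilon^4\le\kappa.\tag{3}$$
The $X_t$ are i.i.d. with law $\nu$ and are independent of the errors. The design is of one of two kinds.

- **Continuous.** The law $\nu$ has a density between $1/\Lambda$ and $\Lambda$. We set $n=\infty$.
- **Replicated.** The law $\nu$ is supported on $\{1/n_1,\dots,1\}^d$, where $n=n_1^d\le N$, and each point has mass between $1/(\Lambda n)$ and $\Lambda/n$. The numbers of replicates are thus unbalanced, with average $m=N/n$.

An **$(S,p)$-estimator** reads the same data $p$ times in the order $t=1,\dots,N$ and keeps a state in $\{0,1\}^S$. Each new state may be any measurable function of the old state, the current observation, its index, the pass number and a random seed. The output is a function of the final state and the seed. The seed is independent of the data and is not charged to the memory.

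Write
$$s=\alpha/d,\qquad \ell=\lceil\log N\rceil,\qquad A=20+10/s,\qquad \hat\sigma^2_{\rm or}=N^{-1}\sum_t\varepsilon_t^2.$$
The constants $c,C>0$, and the meaning of "large $N$", depend only on $d,\alpha,L,\kappa,\Lambda$.

A cube of level $j$ is a product of intervals $((i-1)2^{-j},i2^{-j}]$. There are $k_j=2^{jd}$ of them. Define
$$k^*=\max\{(N\sqrt B)^{1/(2s+1)},\,(NB)^{1/(4s+1)}\},\qquad \bar k=\min(k^*,n),$$
and let $J$ be the least level with $k_J\ge\bar k$.

Both methods below select some observations as *anchors* and wait for later observations near them. They handle $b_0=\lfloor S/\ell^3\rfloor$ anchors at a time and take a new batch in each pass. Put $b=\min(pb_0,\lfloor N/2\rfloor)$.

### 2.1 Pairing Method

This method is used when $k_J>N/(3\ell^2)$. It is the familiar close-pair estimator, restricted to the pairs that the memory can reach. For $i\le b$ and $t>N/2$, let $1_{it}$ indicate that $X_i$ and $X_t$ lie in the same cube of level $J$. Set
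$$\hat\sigma^2=\min\Big\{\sqrt\kappa,\ \frac{\sum 1_{it}(Y_i-Y_t)^2}{2\sum1_{it}}\Big\},\tag{4}$$
with the value zero if there is no pair.

### 2.2 Multilevel Method

This method is used when $k_J\le N/(3\ell^2)$. It computes a coarse estimate from all the data and then estimates the bias one scale at a time, in the spirit of multilevel Monte Carlo (Giles 2008).

Let $j_0$ be the smaller of $J$ and the least $j$ with $k_j\ge\ell^{3/s}$. Let $\hat V$ be the within-cube sum of squares at level $j_0$, divided by $N$. Write $f_j(x)$ for the $\nu$-average of $f$ over the level-$j$ cube containing $x$. The main bias of $\hat V$ is
$$\int(f-f_{j_0})^2d\nu=\sum_{j=j_0+1}^JQ_j+\int(f-f_J)^2d\nu,\qquad Q_j=\int(f_j-f_{j-1})^2d\nu.\tag{5}$$
To estimate $Q_j$, put
$$T_j=\min\{\lceil k_j^{2s}\rceil,\lfloor N/(3\ell^2k_j)\rfloor\},\qquad b_j=\min(b,k_j).$$

(i) Cut the data into as many consecutive windows as possible, each made of three parts of length $\ell^2k_jT_j$.

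(ii) In each window, take the first $b_j$ design points of the first part as anchors.

(iii) Let an anchor lie in the level-$j$ cube $I$, whose parent at level $j-1$ is $I^+$. From the second part, compute the mean of the first $T_j$ responses in $I$ minus the mean of the first $T_j$ responses in $I^+$. Call this $D_I$, and compute $D_I'$ in the same way from the third part. A difference is set to zero if there are too few responses.

(iv) Let $\hat Q_j$ be the average of $D_ID_I'$ over anchors and windows.

The estimator is
$$\hat\sigma^2=\hat V-\sum_{j=j_0+1}^J\hat Q_j.\tag{6}$$
A cube is watched only until the noise in $D_I$ is comparable to the largest possible signal, or until the data run out. Its memory is then reused. Neither (4) nor (6) requires knowledge of the density or the masses of $\nu$.

### 2.3 Risk and Asymptotic Normality

**Theorem 1.** *Assume (3) and either design. For large $N$, every $S\ge\ell^A$ and every $p\ge1$, the estimator above has an implementation as a deterministic $(S,p)$-estimator for which*
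$$E|\hat\sigma^2-\hat\sigma^2_{\rm or}|\le\ell^9\rho+\ell^{-1}N^{-1/2}.$$
*In particular, $E|\hat\sigma^2-\sigma^2|\le CN^{-1/2}+\ell^9\rho$.*

Define the critical budget
$$B^*=\min\{N^{1/(2s)-1},\ n/m+n^{1-2s}\},$$
omitting the second entry for a continuous design.

**Theorem 2.** *Under the conditions of Theorem 1, let the error law be fixed and let $B\ge\ell^AB^*$. Then*
$$\sqrt N(\hat\sigma^2-\sigma^2)\xrightarrow{\mathcal D}N\{0,\mathrm{Var}(\varepsilon^2)\}\qquad\text{as }N\to\infty.$$

The limiting variance is the efficiency bound of Dai et al. (2015). If $\alpha\ge d/2$, then $B^*\le1$, so $p=1$ and $S=\lceil\ell^A\rceil$ suffice.

## 3 Optimal Bound under a Memory Constraint

The following bound applies to every $(S,p)$-estimator, even one that knows $\nu$ and knows that the errors are normal.

**Theorem 3.** *Fix a design of either kind. For large $N$ and all $S,p\ge1$, every $(S,p)$-estimator $\tilde\sigma^2$ satisfies*
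$$\sup E|\tilde\sigma^2-\sigma^2|\ge c\,(N^{-1/2}+\ell^{-7}\rho),$$
*where the supremum is over mean functions and normal error laws satisfying (3). If $B\le\ell^{-A}B^*$, then $\sqrt N$ times this supremum tends to infinity.*

The proof compares a small random mean function with a small increase in $\sigma^2$. To pass from one to the other, we redraw the mean function on each half of the data, then on each quarter, and so on. Dinur (2020) used such a dyadic chain for sampling with and without replacement. Each link is a two-party communication problem.

In a *$\beta$-bit protocol*, Alice holds $U$, Bob holds $V$, and each has private randomness. They exchange messages of fixed lengths in a fixed order. The transcript $W$ has at most $\beta$ bits.

**Lemma 1.** *Under $P$, let $(U_i,V_i)$, $i=1,\dots,M$, be independent pairs. Suppose that both members of pair $i$ have law $\mu_i$, and that the pair has density $1+h_i$ with respect to $\mu_i\otimes\mu_i$, where*
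$$|h_i(u,v)|\le\gamma\,1_{E_i}(u)1_{E_i}(v),\qquad \mu_i(E_i)\le q,\qquad 0<q\le1,\qquad\gamma\le1/100.$$
*Under $Q$, let $U=(U_i)$ and $V=(V_i)$ be independent with the same marginal laws. Then, for a universal constant $C$, every $\beta$-bit protocol satisfies*
$$\mathrm{KL}(P_{UW}\|Q_{UW})\le C\gamma^2q\min(\beta,Mq).$$

Hadar, Liu, Polyanskiy & Shayevitz (2019) proved a bound of this type for symmetric binary and Gaussian pairs, and Liu (2023) proved one for biased Bernoulli pairs. We use their reduction to a decrease in mutual information, together with a stopping argument that gives the factor $q$ on general spaces. That factor is the cost of finding a region in which both parties have observations.

The dyadic chain does not give the term $n^{-s}/\sqrt{mB}$ of $\rho_3$. For that term we hide the perturbation in the amplitude of a larger random mean function. We then show that the divergence of the memory states splits exactly into two-party divergences, one for each stretch of data.

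## 4 Balanced Repeated Measurements Recorded in Sweeps

Now take the model of Dai et al. (2015),
$$Y_{ij}=f(i/n)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{7}$$
with $d=1$, $m\ge2$ and $N=nm$. If the data are read one design point at a time, the sample variance method needs only $O(\ell)$ bits. Suppose instead that they are read in sweeps, in the order $Y_{11},\dots,Y_{n1},Y_{12},\dots,Y_{nm}$. Neighbours are now adjacent, while replicates are $n$ steps apart.

**Theorem 4.** *Consider (7), read in sweeps, under (3), and put $\rho'=\min(n^{-2\alpha},\rho_3)$. There is a constant $A'$, depending only on $\alpha$, such that the following hold for large $N$.*

*(i) Every $(S,p)$-estimator has maximal risk at least $c(N^{-1/2}+\ell^{-7}\rho')$.*

*(ii) If $S\ge\ell^{A'}$, some randomized $(S,p)$-estimator satisfies $E|\hat\sigma^2-\hat\sigma^2_{\rm or}|\le\ell^{A'}\rho'+\ell^{-1}N^{-1/2}$.*

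The term $n^{-2\alpha}$ is attained by a partitioning estimator, which treats each sweep separately. Up to logarithms, comparisons between replicates cannot improve on it until $\rho_3<n^{-2\alpha}$. For fixed $m$ and $\alpha<1/4$, a one-pass root-$N$ estimator needs nearly enough memory to store a whole sweep.

## 5 Conclusion

For nearly uniform designs and $\alpha\le1$, Theorems 1–3 determine the trade-off among accuracy, memory, passes and replication up to logarithmic factors. Efficient variance estimation can be far cheaper than storing the mean function. For a continuous design with $1/4<\alpha/d<(\sqrt5-1)/4$, however, it is polynomially more expensive in one pass.

When $d\le2$, the restriction $\alpha\le1$ loses nothing, because Lipschitz means already allow efficiency with polylogarithmic memory. We have not treated higher smoothness for $d\ge3$, where an unknown design complicates even the unrestricted problem (Aronow & Lopatto 2026; Dobriban et al. 2026). Adaptation to unknown $\alpha$ and the exact logarithmic factors also remain open. The tuning constants were chosen for the proofs, and we make no finite-sample claims for them.

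## Appendix 1: Proof of Theorems 1 and 2

**Preliminaries.** We have $k_J\le2^d\bar k\le2^dN^2$, $J\le C\ell$ and $b\ge B/(2\ell^3)$. For $j\le J$, each cube of positive mass has mass between $c/k_j$ and $C/k_j$, and $f$ oscillates on it by at most $Ck_j^{-s}$.

The function
$$v(k)=B^{-1/2}\min\{k/N,(k/N)^{1/2}\}$$
is increasing, and $v(k^*)=(k^*)^{-2s}=\min(\rho_1,\rho_2)$. Also $v(n)\le\rho_3$. Hence
$$v(\bar k)\le\rho,\qquad\text{and}\qquad \bar k^{1-2s}/(NB)\le\rho^2\quad\text{if }s<1/2.\tag{8}$$
For the second inequality, note that $k^{1-2s}/(NB)$ increases in $k$. It is at most $\rho_3^2$ at $k=n$. It is at most $v(k^*)^2$ at $k=k^*$, because $(k^*)^{1+2s}\ge N$.

If $k_J\ge n$, each level-$J$ cube contains at most one grid point. Otherwise $\bar k=k^*\le k_J$. In both cases,
$$\{f(x)-f(x')\}^2\le C\rho\quad\text{for support points }x,x'\text{ in the same cube of level }J.\tag{9}$$

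We first analyse the estimators in exact arithmetic.

**Pairing method.** Put $k=k_J$ and
$$\mathcal N=\sum1_{it},\qquad Z=\sum1_{it}\{(Y_i-Y_t)^2/2-\sigma^2\},\qquad h=E\mathcal N\ge bN/(2k).$$
By (9), $0\le EZ\le C\rho h$. Given the design, the summands of $Z$ have bounded second moments. Two summands are independent unless they share an index. Therefore
$$\mathrm{Var}\,\mathcal N+\mathrm{Var}\,Z\le C\Big\{bN\sum_I\nu(I)^2+bN^2\sum_I\nu(I)^3\Big\}\le Ch(1+N/k)\le C\ell^2h.$$
It follows that
$$E|\hat\sigma^2-\sigma^2|\le\sqrt\kappa\,P(\mathcal N<h/2)+2E|Z|/h\le C(\ell h^{-1/2}+\rho).$$
Since $k>N/(3\ell^2)$, we have $h^{-1/2}\le C\ell^{5/2}v(k)$ and $N^{-1/2}\le B^{-1/2}\le3\ell^2v(k)$. By (8), $E|\hat\sigma^2-\hat\sigma^2_{\rm or}|\le C\ell^4\rho$.

**Multilevel method.** Let $u=f-f_{j_0}$. For large $N$, either $k_{j_0}\ge\ell^{3/s}$ or $k_{j_0}\ge n$, so $|u|\le C\ell^{-3}$ almost everywhere under $\nu$. Put $e_t=\varepsilon_t+u(X_t)$. With $N_I$ and $\bar e_I$ the count and mean in a cube of level $j_0$,
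$$\hat V=N^{-1}\sum_te_t^2-N^{-1}\sum_IN_I\bar e_I^2.$$
Given the cube labels, the $e_t$ are independent and centred, with bounded variances. The last term thus has mean at most $Ck_{j_0}/N$. The variables $e_t^2-\varepsilon_t^2$ are i.i.d. with mean $\int u^2d\nu$ and variance at most $C\ell^{-6}$. Hence
$$E\Big|\hat V-\hat\sigma^2_{\rm or}-\int u^2d\nu\Big|\le C\ell^{-3}N^{-1/2}.\tag{10}$$

Fix a level $j$ with $j_0<j\le J$, and write $k=k_j$ and $T=T_j$. Extend each second and third part by an independent infinite sample, so that enough responses are always available. A cube of positive mass has expected count at least $c\ell^2T$ in each original part. By the Chernoff and union bounds, the probability that an extension is used at any level is at most $N^{-3}$. We analyse the extended version.

The variables $D_I$ and $D_I'$ are independent. Each has mean equal to the value of $f_j-f_{j-1}$ on $I$, and variance at most $C/T$. Thus $E\hat Q_j=Q_j$. Since $T\le2k^{2s}$,
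$$E(D_ID_I')^2\le C(k^{-2s}+1/T)^2\le C/T^2.$$
The subsequences of an infinite i.i.d. sample that fall in disjoint sets are independent. So the products for cubes with different parents are independent. The anchors are i.i.d. and independent of these products, and two anchors share a parent with probability at most $C/k$. A window average therefore has variance at most $C(1/b_j+1/k)/T^2\le C/(b_jT^2)$.

There are at least $N/(6\ell^2kT)$ independent windows. Using $k/b_j\le1+2\ell^3k/B$ and $1/T\le k^{-2s}+6\ell^2k/N$, we obtain
$$\mathrm{Var}\,\hat Q_j\le C\Big(\frac{\ell^2k^{-2s}}N+\frac{\ell^4k}{N^2}+\frac{\ell^5k^{1-2s}}{NB}+\frac{\ell^7k^2}{N^2B}\Big).$$
We bound the four terms in turn.

- The square roots of the first terms form a geometric series, with sum at most $C\ell^{-2}N^{-1/2}$.
- The second is at most $\ell^{-6}/N+\ell^{14}k^2/N^3\le\ell^{-6}/N+C\ell^{14}\rho^2$, by $B\le N$ and (8).
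- The third is at most $C\ell^5\rho^2$ if $s<1/2$, by (8). If $s\ge1/2$, it is at most $\ell^{-6}/N$, since $B\ge\ell^{11}$.
- The fourth is at most $C\ell^7\rho^2$, by (8).

Sum the standard deviations over at most $C\ell$ levels, and use (5), (9) and (10). This gives
$$E|\hat\sigma^2-\hat\sigma^2_{\rm or}|\le C\ell^8\rho+C\ell^{-2}N^{-1/2}.$$

**Finite memory.** Clip the responses to $[-N,N]$ and use fixed-point numbers with $C\ell$ binary digits. The estimators involve polynomially many additions and a bounded depth of multiplications and divisions by positive integers. All numbers have polynomial size. For $C$ large enough, rounding changes the output by at most $1/N$.

Clipping occurs with probability at most $CN^{-3}$, and the computed output is at most $C\ell N^2$ in absolute value. Since $E(\hat\sigma^2_{\rm or})^2\le\kappa$, clipping and the use of extensions together add at most $C\ell/N$ to the bounds above.

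The statistic $\hat V$ needs $O(k_{j_0}\ell)$ bits. An active anchor needs a cube label and a bounded number of sums and counts, which is $O(\ell)$ bits. Each level has at most $b_0$ active anchors and one accumulator. The total is $O(\ell^{1+3/s}+\ell^2b_0)$, which is at most $S$ for large $N$. This proves Theorem 1. ∎

**Proof of Theorem 2.** Direct calculation gives
$$\sqrt N\rho_1=\Big(\frac{N^{1/(2s)-1}}B\Big)^{\frac s{2s+1}},\qquad \sqrt N\rho_2=\Big(\frac{N^{1/(4s)}}B\Big)^{\frac{2s}{4s+1}},\qquad \sqrt N\rho_3=\frac{\sqrt{n/m}+\sqrt{n^{1-2s}}}{\sqrt B}.\tag{11}$$
If $B\ge\ell^AB^*$, then $\sqrt N\rho\le2\ell^{-10}$. By Theorem 1, $\sqrt N(\hat\sigma^2-\hat\sigma^2_{\rm or})\to0$ in probability. The central limit theorem for $\hat\sigma^2_{\rm or}$ completes the proof. ∎

## Appendix 2: Proof of Lemma 1

Let $W^t$ denote the first $t$ messages. We use the rectangle property of protocols: $P(W^t=w\mid u,v)=a_w(u)b_w(v)$, and a message changes only the factor of its sender. Mutual informations are computed under $P$. They are finite because the $h_i$ are bounded and $W$ takes finitely many values.

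**Step 1: reduction.** Under $Q$, the inputs remain independent given $W$. By the chain rule,
$$I(U;V)=\mathrm{KL}(P_{UVW}\|Q_{UVW})=\mathrm{KL}(P_{UW}\|Q_{UW})+E\,\mathrm{KL}(P_{V|UW}\|Q_{V|W}).$$
The last term is at least $I(U;V\mid W)$. Hence
$$\mathrm{KL}(P_{UW}\|Q_{UW})\le R:=I(U;V)-I(U;V\mid W).$$
Also $R\le I(U;V)\le\sum_i\int h_i^2\,d(\mu_i\otimes\mu_i)\le M\gamma^2q^2$. It remains to show that $R\le C\gamma^2q\beta$.

**Step 2: one pair.** For $M=1$ we claim that
$$R\le\chi\,I(U,V;W),\qquad\chi=2592\,\gamma^2q.\tag{12}$$
Write the $Q$-law of $(U,V)$ given $W^t$ as $\mu_t\otimes\mu_t'$. The corresponding $P$-law $P_t$ is proportional to $(1+h)\,\mu_t\otimes\mu_t'$. Put $x_t=\mu_t(E)$ and $y_t=\mu_t'(E)$.

Let $F$ be the event that $\max(x_t,y_t)>24q$ for some $t$. Let $\zeta$ be the first such round on $F$, and the last round otherwise. With $I_{P_\zeta}$ denoting mutual information under $P_\zeta$,
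$$R\le\{I(U;V)-I(U;V\mid W^\zeta)\}+E\{1_FI_{P_\zeta}(U;V)\}.\tag{13}$$

Consider a round $t\le\zeta$, and condition on the earlier messages. By symmetry, suppose that Alice sends the message $W_t$. Write $y=y_{t-1}\le24q$. The conditional density of $V$ given $U=u$, with respect to $\mu'_{t-1}$, is
$$g_u(v)=\frac{1+h(u,v)}{1+\int h(u,\cdot)\,d\mu'_{t-1}}.$$
It satisfies $g_u\ge1/3$ and $|g_u(v)-1|\le2\gamma\{1_E(v)+y\}$.

The message is independent of $V$ given $U$. Observing $W_t=w$ therefore changes the density of $V$ by at most $2\gamma(1_E+y)\|P_{U|w}-P_U\|_1$. Bound the divergence by the chi-square distance, use $\int(1_E+y)^2d\mu'_{t-1}\le4y$, and apply Pinsker's inequality. This gives
$$\mathrm{KL}(P_{V|w}\|P_V)\le48\gamma^2y\,\|P_{U|w}-P_U\|_1^2\le96\gamma^2y\,\mathrm{KL}(P_{U|w}\|P_U).$$
In this round, the mutual information between $U$ and $V$ falls on average by $I(W_t;V)$. We have just bounded this by $2304\gamma^2q\,I(W_t;U,V)$. Summing over $t\le\zeta$, the first term of (13) is at most $2304\gamma^2q\,I(U,V;W^\zeta)$.

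On $F$, only one of $x_t,y_t$ changes in round $\zeta$. Suppose that $x_\zeta>24q\ge y_\zeta$. The chi-square bound gives
$$I_{P_\zeta}(U;V)\le\mathrm{KL}(P_\zeta\|\mu_\zeta\otimes\mu'_\zeta)\le4\gamma^2x_\zeta y_\zeta\le96\gamma^2q\,x_\zeta.$$
Put $x'=P_\zeta(U\in E)$, so that $x'\ge x_\zeta/3>8q$. Data processing through $1_E(U)$ gives
$$\mathrm{KL}(P_\zeta\|P_{UV})\ge x'\log(x'/q)-x'\ge x_\zeta/3.$$
The second term of (13) is therefore at most $288\gamma^2q\,I(U,V;W^\zeta)$. Since $W^\zeta$ is a function of $W$, (12) follows.

**Step 3: many pairs.** We use the standard direct-sum conditioning (Braverman & Rao 2011). Put $Z_i=(U_{<i},V_{>i})$ and
$$R_i=I(U_i;V_i)-I(U_i;V_i\mid W,Z_i).$$
The chain rule gives $I(U;V\mid W)\ge\sum_iI(U_i;V_i\mid W,Z_i)$, so $R\le\sum_iR_i$.

Given $Z_i$, the variables $(U_i,V_i)$, $U_{>i}$ and $V_{<i}$ are independent, and $(U_i,V_i)$ keeps its law. The parties can thus treat $U_{>i}$ and $V_{<i}$ as private randomness. By (12) and the chain rule,
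$$R_i\le\chi I(U_i,V_i;W\mid Z_i)=\chi\{R_i+I(U_i;W\mid V_i,Z_i)+I(V_i;W\mid U_i,Z_i)\}.$$
Since $U_i$ is independent of $V_{<i}$ given $(V_i,Z_i)$,
$$\sum_iI(U_i;W\mid V_i,Z_i)\le\sum_iI(U_i;W\mid U_{<i},V)=I(U;W\mid V)\le\beta.$$
The other sum is bounded in the same way. As $\chi\le1/2$, we conclude that $R\le4\chi\beta$. ∎

We also need the following Gaussian consequence. It is due to Hadar et al. (2019), with a sharp constant, and we include the short deduction.

**Lemma 2.** *Under $P^a$, $a=0,1$, let $(U_i,V_i)$ be finitely many independent standard normal pairs with correlation $r_a$. Suppose that $0\le r_0\le r_1<1$ and $\eta=(r_1-r_0)/(1-r_0)\le1/200$. Then every $\beta$-bit protocol satisfies $\mathrm{KL}(P^1_{UW}\|P^0_{UW})\le C\eta^2\beta$.*

*Proof.* Write $U=\sqrt{r_0}\,Z+\sqrt{1-r_0}\,U'$ and $V=\sqrt{r_0}\,Z+\sqrt{1-r_0}\,V'$, with $Z$ an independent standard normal vector. Conditioning on $Z$ reduces the claim to correlations $\eta$ and $0$.

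Approximate each $U_i'$ by $(2M)^{-1/2}$ times a sum of $M$ independent signs, plus an independent $N(0,1/2)$ variable. Do the same for $V_i'$, giving corresponding signs correlation $2\eta$ or $0$. Include all these variables in the parties' inputs. Lemma 1, with $q=1$ and $\gamma=2\eta$, gives the bound for every $M$.

By the central limit theorem and the normal smoothing, the laws converge in total variation as $M\to\infty$. Lower semicontinuity of the divergence finishes the proof. ∎

## Appendix 3: Proof of Theorem 3

Taking $f=0$ and normal errors with variances $1$ and $1+N^{-1/2}$ gives the bound $cN^{-1/2}$ by the usual two-point argument.

For the other term, we construct two priors on $f$, to be used with normal errors of variances $1$ and $1+\delta$. Each prior will satisfy (3) with probability $1-o(1)$. For every fixed seed, the two laws of the final state will be at total variation distance $o(1)$, uniformly in the seed. The two probabilities of an error of at least $\delta/2$ then sum to at least $1-o(1)$. Hence the maximal risk is at least $\delta/5$ for large $N$. From now on the seed is fixed.

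Let observations arrive by a Poisson process of rate $N$ on the time interval $[0,2)$, with i.i.d. locations from $\nu$. Run the estimator on the first $N$ arrivals, which exist with probability $1-e^{-cN}$ or more. We attach to the state a count of the observations read in the current pass, so the enlarged state has at most $C\ell S$ bits.

Given functions $f_0$ and $\phi_a$, define the experiment $\mathbb H_j$ as follows. Cut time into $2^j$ equal *periods*. An arrival at $x$ in period $w$ has response
$$f_0(x)+\sqrt\delta\sum_a\theta_{a,w}\phi_a(x)+\xi.$$
All the $\theta_{a,w}$, and the errors $\xi$ of the different arrivals, are independent standard normal. In $\mathbb H_\infty$, the response is $f_0(x)$ plus an independent $N(0,1+\delta)$ error.

**Lemma 3.** *Let $1\le k\le N^2$, $\lambda=N/k$ and $2^j\le N$. Suppose that there are at most $Ck$ functions $\phi_a$, that $\sum_a\phi_a^2=1$ almost everywhere under $\nu$, and that $\nu(\phi_a\ne0)\le C/k$. Suppose also that they fall into at most $2^d$ classes, in each of which the sets $\{\phi_a\ne0\}$ are disjoint. If*
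$$\delta^2\{1+B\lambda(1+2^{-j}\lambda)\}\le\ell^{-13},\tag{14}$$
*then, for large $N$ and every $f_0$, the laws of the final state under $\mathbb H_j$ and $\mathbb H_\infty$ are within $C/\ell$ in total variation.*

*Proof.* Allow each class its own periods. Halve the periods of one class at a time, until every class has between $N^3$ and $2N^3$ periods. This takes at most $C\ell$ steps. At the end, two arrivals share a period with probability at most $2/N$. Given arrival times for which this does not happen, the data are distributed as in $\mathbb H_\infty$. It therefore suffices to bound each step by $C\ell^{-2}$.

*The protocol.* Consider the step in which one class passes from $2^i$ to $2^{i+1}$ periods, where $i\ge j$, and put $\lambda_i=2^{-i}\lambda$. Condition on the coefficients of the other classes. Subtract their contribution and $f_0$ from the responses; the parties can add these back.

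Give Alice the arrivals in the first half of each period, and Bob those in the second half. By passing the state back and forth, they run the estimator with $\beta\le C2^i\ell pS$ bits.

For each period and each $\phi_a$ in the class, form a pair from the two parties' configurations of arrivals in $\{\phi_a\ne0\}$. Times are measured from the start of each half. There are $M\le C2^ik$ pairs, and they are independent by the Poisson property. The remaining arrivals serve as private randomness. The step replaces the law of each pair by the product $\mu\otimes\mu$ of its marginals.

*The likelihood ratio.* For a configuration $u$ with locations $x_t$ and reduced responses $y_t$, put
$$z_u=\sqrt\delta\sum_t\phi_a(x_t)y_t,\qquad \omega_u=\delta\sum_t\phi_a(x_t)^2.$$
Integrating out the common coefficient gives
$$1+h(u,v)=\frac{\Psi(z_u+z_v,\omega_u+\omega_v)}{\Psi(z_u,\omega_u)\Psi(z_v,\omega_v)},\qquad \Psi(z,\omega)=(1+\omega)^{-1/2}e^{z^2/(2+2\omega)}.$$
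Thus $h=0$ if either configuration is empty. Also $|\log\Psi|\le(\omega+z^2)/2$.

Call $u$ *bad* if it has more than $\ell^2(1+\lambda_i)$ points or if $z_u^2>\ell^4\delta(1+\lambda_i)$. Its number of points is Poisson with mean at most $C\lambda_i$. Given the locations, $z_u\sim N(0,\omega_u+\omega_u^2)$. By (14), $\delta(1+\lambda_i)\le2\ell^{-13/2}$. The Poisson and normal tail bounds then show that the bad set $F$ has $\mu(F)\le Ce^{-c\ell^2}$.

Let $E$ be the set of nonempty configurations that are not bad. Then
$$\mu(E)\le q:=\min(1,C\lambda_i),\qquad |h|\le C\ell^4\delta(1+\lambda_i)\quad\text{on }E\times E.$$

*Truncation.* On $E\times E$, define $\tilde h$ by subtracting from $h$ its row and column means and adding back its overall mean, all under $\mu(\cdot\mid E)$. Put $\tilde h=0$ elsewhere, or everywhere if $\mu(E)=0$. Then $1+\tilde h$ is a density with the original marginals. It satisfies the conditions of Lemma 1 with $\gamma=C\ell^4\delta(1+\lambda_i)=o(1)$.

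Since $|h|\le(1+h)+1$, the integral of $|h|$ outside $E\times E$ is at most $4\mu(F)$. Since $\int_Eh(u,\cdot)\,d\mu=-\int_Fh(u,\cdot)\,d\mu$, each of the three corrections has $L^1$ norm at most $2\mu(F)$. Replacing $h$ by $\tilde h$ in all pairs therefore costs at most $CN^5e^{-c\ell^2}$ in total variation.

*Conclusion.* We have $Mq\le CN$, so $\min(\beta,Mq)\le C2^i\ell B$. Also $\gamma^2q\le C\ell^8\delta^2\lambda_i(1+\lambda_i)$. By Lemma 1 and (14), the divergence between the transcripts is at most
$$C\ell^9\delta^2B\lambda(1+\lambda_i)\le C\ell^{-4}.$$
Pinsker's inequality bounds the step by $C\ell^{-2}$. ∎

**Case 1: a continuous design, or $m\le n^{2s}$.** Here $\rho\le2v(\bar k)$. Put $\delta=\ell^{-7}v(\bar k)$, and let $k=2^{id}$ be the largest number of this form not exceeding $\bar k$. With $\phi(z)=\cos(\pi z/2)1\{|z|<1\}$, take
$$\phi_a(x)=\prod_{r=1}^d\phi(2^ix_r-a_r),\qquad a\in\{0,\dots,2^i\}^d.$$
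These functions satisfy the conditions of Lemma 3, with classes given by the parities of the $a_r$. Condition (14) holds with $j=0$, because $v(\bar k)\le1$ and $B\lambda(1+\lambda)\le2/v(k)^2\le C/v(\bar k)^2$.

Take $f_0=0$. Then $\mathbb H_\infty$ has $f=0$ and $\sigma^2=1+\delta$, while $\mathbb H_0$ has $f=\sqrt\delta\sum_a\theta_a\phi_a$ and $\sigma^2=1$. The supremum and the Hölder constant of this $f$ are at most $C\sqrt\delta\,k^s\max_a|\theta_a|$. This tends to zero in probability, because $v(\bar k)\le(k^*)^{-2s}\le k^{-2s}$. The risk is therefore at least $\delta/5\ge c\ell^{-7}\rho$.

**Case 2: $m>n^{2s}$.** If $pS>N$, then $\rho\le2N^{-1/2}$ and there is nothing more to prove. So let $B=pS$. Choose $j$ with $n^{2s}\le2^{-j}m<2n^{2s}$, and put
$$\delta=\frac{\ell^{-7}n^{-s}}{\sqrt{mB}}\ge\frac{\ell^{-7}\rho}2,\qquad \tau=\ell^{-2}n^{-2s},\qquad K=\lceil\ell^2n^{2s}\rceil.$$
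Note that $\delta/\tau\le\ell^{-5}$. Let $g$ be a standard normal vector indexed by the grid. We compare
$$f=\sqrt{\tau+\delta}\,g,\quad\sigma^2=1\qquad\text{with}\qquad f=\sqrt\tau\,g,\quad\sigma^2=1+\delta.\tag{15}$$
On the grid, both functions have supremum and Hölder constant at most $C\ell^{-1}\max_i|g_i|$, which tends to zero in probability. By the McShane extension and truncation, they extend to functions satisfying (3) with probability $1-o(1)$.

Let $P^1$ be the first model in (15). Let $P^0$ be the experiment $\mathbb H_j$ with $f_0=\sqrt\tau\,g$ and with the indicators of the grid points as the $\phi_a$. Condition (14) holds with $k=n$ and $\lambda=m$. By Lemma 3, applied given $g$, the final states under $P^0$ and under the second model in (15) are within $C/\ell$. It remains to compare $P^1$ with $P^0$.

With probability $1-o(1)$, no grid point has more than $K$ arrivals in any period. Fix arrival times and locations with this property. In period $w$, generate a full $n\times K$ array of responses, from which the arrivals take their values. Let $V^{(w)}$ be its vector of row means, divided by $(\tau+\delta+1/K)^{1/2}$.

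The deviations from the row means are independent of $(g,V^{(w)})$ and have the same law under $P^1$ and $P^0$. The coordinates of $(g,V^{(w)})$ are independent standard normal pairs, with respective correlations
$$r_1=\Big(\frac{\tau+\delta}{\tau+\delta+1/K}\Big)^{1/2},\qquad r_0=\Big(\frac{\tau}{\tau+\delta+1/K}\Big)^{1/2}.$$
Since $\tau K\le2$, we have $r_0^2\le2/3$. Hence $\eta=(r_1-r_0)/(1-r_0)\le C\delta/\tau$.

Let $W_w$ list the states at the start and the end of period $w$ in all $p$ passes, and put $W=(W_w)_w$. Fix a consistent list $a=(a_w)$. The event $\{W=a\}$ says that, for each $w$, the array of period $w$ maps the $p$ starting states in $a_w$ to the $p$ ending states in $a_w$. Given $g$, the arrays are independent. Therefore
$$P^e(W=a\mid g)=\prod_wF_w^e(g,a_w),\qquad e=0,1,$$
where $F_w^e$ is the conditional probability of the requirement on array $w$. It follows that
$$\mathrm{KL}(P^1_{gW}\|P^0_{gW})=\sum_{w=1}^{2^j}E^1\log\frac{F_w^1(g,W_w)}{F_w^0(g,W_w)}.\tag{16}$$

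Each term of (16) is a two-party divergence. Fix $w$. Alice holds $g$ and privately generates all the other arrays, always according to $P^1$. Bob holds $V^{(w)}$ and privately generates its deviations. They run the estimator, and the transcript is $W_w$, which has at most $C\ell pS$ bits.

When the correlation is $r_e$, the conditional probability of this transcript given $g$ is $F_w^e$ times a factor that does not depend on $e$. When $e=1$, the law of $(g,W_w)$ is its law under $P^1$. The $w$th term of (16) is thus exactly the divergence bounded in Lemma 2. Consequently,
$$\mathrm{KL}(P^1_{gW}\|P^0_{gW})\le C2^j(\delta/\tau)^2\ell B\le C\ell^{-9}.$$
The final state is a function of $W$, so Pinsker's inequality completes Case 2.

**The last assertion.** Let $B\le\ell^{-A}B^*$. By (11), $\sqrt N\rho_1$ and $\sqrt N\rho_3$ are at least $\ell^{10}$. If $s\ge1/4$, the same holds for $\sqrt N\rho_2$, because $N^{1/(4s)}\ge B^*$. If $s<1/4$, then $\sqrt N\rho_2$ is at least a positive power of $N$, because $B\le N$. Hence $\sqrt N\ell^{-7}\rho\to\infty$. ∎

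## Appendix 4: Proof of Theorem 4

**(i)** The bound $cN^{-1/2}$ holds as before. If $pS>N$, then $\rho'\le2N^{-1/2}$, so assume that $B=pS$.

Append sweeps, which the estimator ignores, until their number $m'<2m$ is a power of two. Define $\mathbb H_i$ as in Appendix 3, with the indicators of the design points as the $\phi_a$ and with $2^i$ equal groups of consecutive sweeps as periods. When $2^i=m'$, this experiment is $\mathbb H_\infty$.

Consider the standardized means of $Y-f_0$ at one design point over the two halves of a period. Their correlation is at most $\delta m2^{-i}$ under $\mathbb H_i$ and is zero under $\mathbb H_{i+1}$. These pairs are independent, and the deviations from the means serve as private randomness. The protocol uses $2^{i+1}B$ bits. Apply Lemma 2 and Pinsker's inequality, and sum over $i\ge j$. The final states under $\mathbb H_j$ and $\mathbb H_\infty$ are then within
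$$C\delta m(2^{-j}B)^{1/2}\tag{17}$$
in total variation, provided that this quantity is small.

If $m\le n^{2\alpha}$, take $j=0$, $f_0=0$ and
$$\delta=\ell^{-7}\min\{n^{-2\alpha},1/(m\sqrt B)\}\ge\ell^{-7}\rho'/2.$$
Then (17) tends to zero. The random mean extends to a function satisfying (3) with probability $1-o(1)$, as in Case 2 of Appendix 3.

If $m>n^{2\alpha}$, use Case 2 with the same $j,\delta,\tau,K$. The bound (17) is at most $C\ell^{-7}$ and replaces Lemma 3. Each period contains at most $4n^{2\alpha}\le K$ replicates of each point, so the rest of that argument is unchanged.

**(ii)** If $n^\alpha\le\ell^{12}$, use the within-point sum of squares divided by $N$. It needs $O(n\ell)$ bits and differs from $\hat\sigma^2_{\rm or}$ by at most $Cn/N$ in $L^1$.

Otherwise, divide the design into blocks of consecutive points, with sizes $q_I\in[\ell^4,2\ell^4]$. Let $\Delta_I\le C\ell^8n^{-2\alpha}$ be the sample variance of the values of $f$ in block $I$. In one sweep, $q_I$ times the sample variance of the responses in $I$ equals
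$$\sum_i\varepsilon_i^2+q_I\Delta_I-\frac1{q_I-1}\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}+\frac{2q_I}{q_I-1}\sum_i\{f(i/n)-\bar f_I\}\varepsilon_i.$$
The last two terms are centred and have bounded variance. Let $\hat V$ be the sum of these statistics over blocks and sweeps, divided by $N$. With $\Delta=\sum_Iq_I\Delta_I/n$,
$$E|\hat V-\hat\sigma^2_{\rm or}-\Delta|\le C\ell^{-2}N^{-1/2}.$$
If $\rho'=n^{-2\alpha}$, the estimator $\hat V$ suffices.

If $\rho'=\rho_3$, put $T=\min(\lceil n^{2\alpha}\rceil,\lfloor m/2\rfloor)$ and form windows of $2T$ sweeps. There are at least $m/(4T)$ of them. In each window, draw $b'=\min(p\lfloor S/\ell^6\rfloor,N)$ blocks independently, with probabilities $q_I/n$, and share them among the passes. A block needs $O(\ell^5)$ bits.

For each selected block, compute the means at its points over the first $T$ sweeps and over the last $T$ sweeps. The sample covariance of these two vectors has mean $\Delta_I$. By the Cauchy–Schwarz inequality and independence, its second moment is at most $(\Delta_I+\sigma^2/T)^2\le C\ell^{16}/T^2$.

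Different blocks give independent statistics, and two draws coincide with probability at most $2\ell^4/n$. The overall average $\hat\Delta$ is therefore unbiased for $\Delta$, and
$$\mathrm{Var}\,\hat\Delta\le C\Big(\frac{\ell^{22}}{BmT}+\frac{\ell^{20}}{NT}\Big).$$
Since $1/T\le n^{-2\alpha}+3/m$, the first term is at most $C\ell^{22}\rho_3^2$. For the second, use
$$\ell^{20}n^{-2\alpha}\le\ell^{-4},\qquad \ell^{20}/m\le\ell^{-4}+\ell^{44}/m^2,\qquad 1/(Nm^2)\le\rho_3^2.$$
Thus $\mathrm{Var}\,\hat\Delta\le C(\ell^{44}\rho_3^2+\ell^{-4}/N)$, and $\hat V-\hat\Delta$ has the stated accuracy. Clipping and rounding are handled as in Appendix 1. ∎
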